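# The integrality gap of vertex-weighted Steiner forest and subset feedback vertex set in planar graphs is two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in planar graphs the cut relaxation of the vertex-weighted Steiner forest problem and the cycle relaxation of the weighted subset feedback vertex set problem have integrality gap exactly 2. The previous upper bound, due to Berman and Yaroslavtsev, was 12/5. The bound of 2 comes from a single polynomial-time rounding algorithm for undirected planar graphs. It applies to every network design problem given by a 0–1 proper function, and to every family of cycles that satisfies the three-path condition, including the odd cycles and the non-identity cycles of a group-labelled graph. The algorithm cuts the plane into nested discs and replaces the original constraints by degree inequalities in each disc. We prove that every nonzero extreme point of the resulting linear program has a coordinate of at least 1/2.

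*Keywords:* Approximation algorithms; Integrality gap; Planar graphs; Feedback vertex set; Steiner forest

Let $G=(V,E)$ be an undirected graph with nonnegative vertex weights $w_v$, and let $\mathcal C$ be a family of cycles of $G$. The *feedback problem* for $\mathcal C$ asks for a lightest set of vertices that meets every cycle of $\mathcal C$. Writing $x(C)$ for the sum of $x_v$ over the vertices of $C$, its standard relaxation is

$$
(CYC)\qquad \min\Big\{\sum_{v\in V} w_vx_v \;:\; x(C)\ge 1 \text{ for all } C\in\mathcal C,\ \ x\ge 0\Big\}.
$$

A *theta* consists of three internally disjoint paths with the same two ends, so it has three cycles. The family $\mathcal C$ satisfies the *three-path condition* if no theta has exactly one of its cycles in $\mathcal C$ [14, 15]. The following families satisfy it:

- all cycles (feedback vertex set);
- the cycles that meet a given set of vertices (subset feedback vertex set);
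- the odd cycles (bipartization);
- the cycles whose label is not the identity, when the edges are oriented and labelled by elements of a group (group feedback vertex set).

In general graphs the integrality gap of $(CYC)$ is logarithmic already for the family of all cycles [8]. Chudak, Goemans, Hochbaum and Williamson [5] obtained gap two for that family by changing to inequalities whose coefficients are vertex degrees. In planar graphs $(CYC)$ itself has constant gap. Goemans and Williamson [10] proved a bound of 3 for all *uncrossable* families of cycles, and stated a bound of 9/4 for a refined algorithm. Berman and Yaroslavtsev [3] corrected the latter to 18/7 and gave a new algorithm with bound 12/5.

Vertex-weighted network design has a parallel history. With weights on edges, the cut relaxation of Steiner forest, and of every problem given by a 0–1 proper function, has gap at most two [1, 9]. With weights on vertices, Steiner tree in general graphs contains set cover. For vertex-weighted Steiner forest in planar graphs, Demaine, Hajiaghayi and Klein [7] proved a bound of 6, Moldenhauer [13] lowered it to 3, and Berman and Yaroslavtsev [3] lowered it to 12/5. All these planar bounds come from the primal–dual method, and simple examples show that they cannot be reduced below two. Approximation schemes are known for some planar problems, such as weighted feedback vertex set [6], but they do not bound these integrality gaps.

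The purpose of this paper is to close the interval between 2 and 12/5. We prove that in planar graphs the gap is at most two for every family with the three-path condition (Theorem 4.2), and for every vertex-weighted network design problem given by a 0–1 proper function (Theorem 5.1). Both results give 2-approximation algorithms. The gap is exactly two for subset feedback vertex set, Steiner tree and Steiner forest. We do not claim that it is tight for bipartization. Our proof also does not reach all uncrossable families; in particular, it says nothing about directed cycles.

The algorithm uses Jain's iterative rounding [12]. That method does not apply to $(CYC)$ directly: on $K_4$, with $\mathcal C$ the family of all cycles, the vector with every coordinate 1/3 is an extreme point. We therefore use a solution of $(CYC)$ only to build a second linear program, for which that solution is feasible. The new inequalities extend the degree inequality (2) of [5], with its term $\tau$ dropped, to a disc in which only some faces must be joined. The closest result to our extreme point theorem is that of Chandrasekaran, Chekuri and Kulkarni [4], who proved that extreme points of the main relaxation of [5] have a coordinate of at least 1/2. Their theorem concerns the family of all cycles and a different polyhedron.

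Section 1 introduces the inequalities, and Section 2 bounds the rank of those that are tight. Section 3 gives the rounding algorithm. Sections 4 and 5 apply it to feedback problems and to network design.

## 1. Some inequalities

Graphs may be disconnected and may have parallel edges. Input graphs have no loops, though their duals and minors may. Let $H$ be a plane graph and let $x\ge0$ be a vector on its vertices. Give the edge $uv$ the *length* $x_u+x_v$.

For a set $S$ of faces, let $\partial S$ be the set of edges with exactly one side in $S$, and let $d_S(v)$ be the number of these edges at $v$. The total length of $\partial S$ is
$$\ell(S)=\sum_v d_S(v)\,x_v .$$
For disjoint sets of faces $A$ and $B$, let $\ell(A,B)$ be the total length of the edges with one side in each.

Every $d_S(v)$ is even, so $\partial S$ decomposes into cycles. If $f\in S$ and $g\notin S$, then by parity one of these cycles separates $f$ from $g$. A cycle $C$ has length $2x(C)$.

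A *region* is a triple $(H,C,T)$. Here $H$ is a plane graph whose outer face is bounded by the cycle $C$, and $T$ is a nonempty set of inner faces, called *terminals*. Let $Z$ be the set of all inner faces, so that $\ell(Z)=2x(C)$. A *$T$-family* is a collection of pairwise disjoint subsets of $Z$ that each meet $T$ and together cover $T$. We call $x$ *feasible* for the region if

$$
\sum_{S\in\mathcal P}\big(\ell(S)-2\big)\ \ge\ \ell(Z)-2\qquad\text{for every $T$-family }\mathcal P. \tag{1}
$$

To see the connection with [5], suppose that $T=Z$ and $x(C)=0$. Take a connected subgraph $(V',E')$ disjoint from $C$, with degrees $d(v)$, and group the faces of $Z$ according to the face of this subgraph that contains them. Then (1) reads $\sum_{v\in V'} d(v)x_v\ge |E'|-|V'|+1$.

We first show how cycle constraints imply (1).

**Lemma 1.1.** *Suppose that $x(C)\le 1$, and that $x(\Gamma)\ge1$ for every cycle $\Gamma\neq C$ of $H$ that encloses a terminal. Then $x$ is feasible for $(H,C,T)$.*

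**Proof.** If $\mathcal P=\{S\}$, then $\partial S$ contains a cycle that encloses a terminal, so $\ell(S)\ge 2x(C)=\ell(Z)$. If $\mathcal P$ has at least two members, then the boundary of each contains a cycle that separates two terminals. This cycle is not $C$, so $\ell(S)\ge2$ for every $S\in\mathcal P$. The left side of (1) is then nonnegative, and the right side is at most zero. □

Next we describe what happens when a vertex $v$ of $H$ is put into the solution. To *remove* $v$ from the region, delete all edges at $v$ that are not on $C$, and delete $v$ itself if it is not on $C$. A face of the new graph is a terminal if it contains an old terminal. If $v$ is on $C$, then it now has degree two, and we also make its unique inner face a terminal.

**Lemma 1.2.** *Let $x$ be feasible for a region, and let $x_v\ge 1/2$. If $v$ is removed and $x_v$ is set to zero, then the new vector is feasible for the new region.*

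**Proof.** Let $H'$ be the new graph, and let $T'$ be the set of its faces that contain old terminals. Every $T'$-family corresponds to a $T$-family with the same boundaries, so $x$ is feasible for $(H',C,T')$. This settles the case in which $v$ is not on $C$.

Suppose that $v$ is on $C$, with inner face $f$, and let $\mathcal P$ be a $(T'\cup\{f\})$-family. Exactly one member $S$ of $\mathcal P$ contains $f$. Setting $x_v$ to zero therefore lowers both sides of (1) by $2x_v$, and it suffices to check (1) for the original $x$.

If $S$ meets $T'$, then $\mathcal P$ is a $T'$-family and we are done. Otherwise $\mathcal P\setminus\{S\}$ is a $T'$-family, and it remains to show that $\ell(S)\ge2$. Let $\alpha$ be the length of the part of $\partial S$ on $C$, and let $\beta$ be the length of the rest. Inequality (1) for the $T'$-family $\{Z\setminus S\}$ says that $\ell(Z)-\alpha+\beta\ge\ell(Z)$. Hence $\beta\ge\alpha\ge 2x_v\ge1$, and $\ell(S)=\alpha+\beta\ge2$. □

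The last lemma of this section gives a separation algorithm and a certificate of feasibility. It is the usual greedy construction of a Dilworth truncation; see [2] for its use with partition inequalities. For $z\in\mathbb R^T$, write $z(S)=\sum_{t\in S\cap T}z_t$, and consider the system

$$
\ell(S)\ \ge\ 2+z(S)\qquad\text{for every } S\subseteq Z \text{ that meets } T. \tag{2}
$$

When (2) holds, a set $S$ meeting $T$ is called *tight* if it satisfies (2) with equality.

**Lemma 1.3.**

(a) *Suppose that (2) holds and that $A$ and $B$ are tight. Put $(A',B')=(A\cap B,\,A\cup B)$ if $A\cap B$ meets $T$, and $(A',B')=(A\setminus B,\,B\setminus A)$ otherwise. Then $A'$ and $B'$ are tight, and $d_A(v)+d_B(v)=d_{A'}(v)+d_{B'}(v)$ whenever $x_v>0$.*

(b) *Given a rational $x\ge0$, one can find in polynomial time either a violated inequality (1), or a vector $z$ that satisfies (2) and makes $Z$ tight. In the second case $x$ is feasible, and a $T$-family satisfies (1) with equality exactly when all its members are tight.*

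**Proof.** (a) In both cases $A'$ and $B'$ meet $T$, and $z(A')+z(B')=z(A)+z(B)$. No edge occurs more often in $\partial A',\partial B'$ than in $\partial A,\partial B$. By (2), both new sets are tight and every edge of positive length occurs equally often. All edges at a vertex with $x_v>0$ have positive length.

(b) Start with $z_t=-2$ for every $t$, which satisfies (2). Raise the coordinates one after another, each as far as (2) allows. Each step minimizes $\ell(S)-z(S)$ over the sets $S\subseteq Z$ containing a given terminal, which is a minimum cut problem in the dual graph. At the end we have a tight set containing each terminal.

While two of these sets share a terminal, replace them by their union. Then, while two of them intersect, replace them by their differences. By (a), this yields a $T$-family $\mathcal P$ of tight sets, and
$$\sum_{S\in\mathcal P}(\ell(S)-2)=z(T)\le \ell(Z)-2 .$$
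Either $\mathcal P$ violates (1), or $Z$ is tight. In the second case the remaining claims follow by summing (2) over the members of a $T$-family. □

## 2. The rank of the tight inequalities

Call a vertex *positive* if $x_v>0$, and call an edge positive if it has a positive end. Inequality (1) has coefficient vector $\sum_{S\in\mathcal P}d_S-d_Z$. Throughout this section, the vectors $d_S$ are restricted to the positive vertices.

**Theorem 2.1.** *Let $x$ be a rational vector that is feasible for $(H,C,T)$, with $x_v<1/2$ for all $v$. Let $p$ be the number of positive vertices of $H$ that are not on $C$. Then the coefficient vectors of the inequalities (1) that hold with equality span a space of dimension at most $p$. If $p\ge1$ and $C$ has no positive vertex, the dimension is at most $p-1$.*

We will build a subgraph of $H$ in stages, so that each independent equation joins two components containing positive vertices. We need some preparation.

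We may assume that $H$ is connected, because adding an edge between two components changes no set $\partial S$. Fix $z$ as in Lemma 1.3(b). If a tight set $S$ is partitioned into sets $A$ and $B$ that both meet $T$, then $\ell(S)+2\ell(A,B)=\ell(A)+\ell(B)\ge 4+z(S)$. Thus

$$
\ell(A,B)\ge 1. \tag{3}
$$

Taking $S=Z$, we see that no cycle of length less than one separates two terminals.

Let $Y$ be the largest subset of $Z\setminus T$ with $\ell(Y)=0$; such sets are closed under union. Put $Z_0=Z\setminus Y$. If $S$ is tight, then every positive edge of $\partial(S\setminus Y)$ lies in $\partial S$. So (2) shows that $S\setminus Y$ is tight and that $d_{S\setminus Y}=d_S$. We may therefore confine attention to tight subsets of $Z_0$.

Let $I(S)$ be the set of positive edges with both sides in $S$. *Every tight set $S\subseteq Z_0$ is connected in the dual graph by the edges of $I(S)$.* Otherwise, partition $S$ into nonempty sets $A$ and $B$ with $\ell(A,B)=0$. By (3), one of them, say $B$, misses $T$. Then $\ell(B)>0$ by the choice of $Y$, and $\ell(A)=\ell(S)-\ell(B)<2+z(A)$, contrary to (2).

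Let $\mathcal L$ be a maximal laminar family of tight subsets of $Z_0$. It contains $Z_0$. The *children* of $S\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $S$. Call $S$ *full* if its children $S_1,\dots,S_q$ cover $S\cap T$, and in that case put
$$r(S)=d_{S_1}+\dots+d_{S_q}-d_S .$$

**Lemma 2.2.** *If (1) holds with equality, then its coefficient vector is a linear combination of the vectors $r(S)$ of the full sets $S\in\mathcal L$.*

**Proof.** Let $a(S)=(d_S,\chi_{S\cap T})$, where $\chi$ denotes an incidence vector. We first use Jain's uncrossing argument [12] to show that $a(A)$ lies in the span of $a(\mathcal L)$ for every tight $A\subseteq Z_0$.

Say that two sets *overlap* if they intersect and neither contains the other. Take a counterexample $A$ that overlaps as few members of $\mathcal L$ as possible. By maximality of $\mathcal L$, it overlaps some $B\in\mathcal L$. Lemma 1.3(a) gives tight sets with $a(A)=a(A')+a(B')-a(B)$. By laminarity, a member of $\mathcal L$ that overlaps $A'$ or $B'$ also overlaps $A$, and $B$ overlaps neither. Hence $a(A')$ and $a(B')$ lie in the span, a contradiction.

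If $\mathcal P$ satisfies (1) with equality, it follows that $\sum_{S\in\mathcal P}a(S)-a(Z)$ lies in this span. Its first part is the coefficient vector of (1), and its second part is zero. The span is also generated by the vectors $a(S)-\sum_i a(S_i)$ for $S\in\mathcal L$, where the $S_i$ are the children of $S$. The second parts of these generators have disjoint supports, and they vanish exactly for the full sets. So only full sets can occur in the combination. □

Now process the members of $\mathcal L$, parents before children. We keep a collection of disjoint *active* sets, initially $\{Z_0\}$. Processing $S$ replaces it by its children. Let $K$ be the spanning subgraph of $H$ obtained by deleting $I(A)$ for every active set $A$. A component of $K$ is *heavy* if it contains a positive vertex, and *light* otherwise. The graph $K$ only gains edges, so the number of heavy components never increases.

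**Lemma 2.3.** *If $S$ is full and $r(S)\ne0$, then processing $S$ decreases the number of heavy components.*

**Proof.** Let $S_1,\dots,S_q$ be the children of $S$, and let $K$ denote the graph just before $S$ is processed. The edges added are
$$J=I(S)\setminus\big(I(S_1)\cup\dots\cup I(S_q)\big).$$
Suppose that adding $J$ joins no two heavy components. We show that $r(S)=0$.

Let $M$ be obtained from $K+J$ by contracting each component of $K$ to a vertex. Each component of $M$ has at most one heavy vertex, and each edge of $M$ has a heavy end. So a cycle of $M$ is either a loop, or a pair of edges between a heavy vertex and a light vertex. Since all $x_v<1/2$, every cycle of $M$ has length less than one.

Let $D$ be the graph whose nodes are $S_1,\dots,S_q$ and the remaining faces of $S$, and in which each edge of $J$ joins its two sides. It is connected. The graph $M$ arises from $H$ by contracting the edges of $K$ and deleting all other edges outside $J$. The dual operations turn the dual of $H$ into $D$ together with isolated nodes, since each child and each other active set is connected by its own edges $I(\cdot)$. By planar duality, the minimal cuts of $D$ are exactly the cycles of $M$.

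If $q\ge2$, then a minimal cut of $D$ separating $S_1$ from $S_2$ contradicts (3). Hence $q=1$.

Let $B$ be the set of faces in a component of $D-S_1$. Let $J_B$ be the set of edges of $J$ between $B$ and $S_1$, and let $j_B(v)$ be the number of them at $v$. The set $J_B$ is a minimal cut of $D$, and so a cycle of $M$. No positive edge lies between two different sets $B$. Thus for every positive vertex $v$,
$$d_S(v)=d_{S_1}(v)+\sum_B\big(d_B(v)-2j_B(v)\big).$$
We claim that

$$
d_B(v)\ge 2j_B(v)\qquad\text{for every $B$ and every positive } v. \tag{4}
$$

This will finish the proof. It gives $d_S\ge d_{S_1}$, while $\ell(S)=\ell(S_1)$ because both sets are tight and contain the same terminals. Hence $r(S)=0$.

The number $d_B(v)$ is even and at least $j_B(v)$, and $j_B(v)\le2$. So (4) can fail only if $d_B(v)=j_B(v)=2$. In that case $J_B$ consists of two edges from $v$ to a light component $L$ of $K$. With a path in $L$, possibly trivial, they form a cycle $\Gamma$ of $H$. Its only positive vertex is $v$, and its only positive edges are those of $J_B$.

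Each of $B$ and $S_1$ is connected in the dual by positive edges outside $\Gamma$, so they lie on opposite sides of $\Gamma$. Every active set other than $S$ likewise lies on a single side. The length of $\Gamma$ is $2x_v<1$, so all terminals, and therefore all those active sets, lie on the side of $S_1$.

By (2), $\ell(S_1\cup B)\ge\ell(S_1)$, which gives $\ell(B)\ge2\ell(B,S_1)=4x_v$. The vertex $v$ contributes only $2x_v$ to $\ell(B)$. Hence $\partial B$ has a positive vertex $u\ne v$, and $u$ lies strictly on the side of $B$.

Since $H$ is connected, we can walk from $u$ to $\Gamma$ on that side and then along $\Gamma$ to $v$. None of the edges used has both sides in $S_1$ or in an active set other than $S$. So this walk lies in $K+J$. By our supposition, $u$ and $v$ are already joined by a path in $K$.

Follow that path from $u$ until it first reaches $\Gamma$. It cannot reach the light component $L$, so it arrives at $v$ by an edge $e$ strictly on the side of $B$. But $d_B(v)=2$, so all faces at $v$ on that side belong to $B$. Thus $e\in I(S)$, and $e$ is not an edge of $K$. This contradiction proves (4). □

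**Proof of Theorem 2.1.** We may assume that there is a positive vertex. Initially $K$ contains $C$. So it has at most $p+1$ heavy components, and at most $p$ if $C$ has no positive vertex. At the end it has at least one. By Lemma 2.3, the number of nonzero vectors $r(S)$ is at most $p$, or at most $p-1$ in the second case. The theorem follows from Lemma 2.2. □

## 3. The rounding algorithm

The input is a plane graph $G$, weights $w\ge0$, and a rational vector $\bar x\ge0$. The algorithm, shown in Fig. 1, is not told which cycles it must meet.

Its first phase builds the regions. Draw a triangle $C_0$ of new vertices around $G$, with $\bar x=0$ on them, and call the resulting graph $G_1$. All inner faces of $G_1$ are *unused*.

In step $i$, consider the cycles $\Gamma$ of $G_i$ that enclose an unused face and have $\bar x(\Gamma)<1$; the triangle $C_0$ is one. Let $C_i$ be such a cycle whose interior is minimal under inclusion. Let $H_i$ be the part of $G_i$ on and inside $C_i$, and let $T_i$ be the set of unused faces inside $C_i$. Obtain $G_{i+1}$ by deleting everything strictly inside $C_i$. The interior of $C_i$ becomes a single *used* face. The phase ends at the step $m$ at which $C_m=C_0$.

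```
 1  Draw C_0 around G, and mark all inner faces unused
 2  Repeat, for i = 1, 2, ...
 3      Among the cycles of x̄-value below 1 that enclose an
          unused face, choose C_i with minimal interior
 4      Record the region (H_i, C_i, T_i)
 5      Replace the interior of C_i by one used face
 6  until C_i = C_0
 7  F ← ∅
 8  Find an optimal extreme point x of (REG)
 9  While x ≠ 0
10      Choose v with x_v ≥ 1/2, and add v to F
11      Remove v from every region that contains it
12      Find an optimal extreme point x of (REG)
13  Output F
```

Fig. 1. The rounding algorithm.

The second phase repeatedly solves the following program for the current regions and the current set $F$:

$$
\begin{aligned}
(REG)\quad \text{Min. }&\sum_{v\in V}w_vx_v\\
\text{s.t. }&x\text{ satisfies (1) in every region},\\
&x_v=0\quad\text{if } v\in F\text{ or }\bar x_v=0,\\
&x\ge0 .
\end{aligned}
$$

A vertex has the same variable in all regions that contain it. The next theorem shows that line 10 can always be carried out.

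**Theorem 3.1.** *Every nonzero extreme point of $(REG)$ has a coordinate of at least $1/2$.*

**Proof.** Suppose that $x\neq 0$ is an extreme point with all coordinates below $1/2$. Let $p_i$ be the number of positive vertices of the $i$th region that are not on $C_i$. Every vertex of $G$ is deleted in exactly one step of the first phase, so $x$ has $p_1+\dots+p_m$ positive coordinates. Since $x$ is extreme, the tight inequalities (1), restricted to these coordinates, have that same rank.

Let $k$ be the largest index with $p_k>0$. Each vertex of $C_k$ is on $C_0$ or is deleted in a later step, so it is not positive. By Theorem 2.1, region $k$ contributes at most $p_k-1$ to the rank, and every other region $i$ contributes at most $p_i$. This is a contradiction. □

Let $H_i'$ be the graph of the $i$th region when the algorithm stops. It contains $C_i$ and all edges of $H_i$ that have no end in $F$.

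**Theorem 3.2.** *The algorithm of Fig. 1 runs in polynomial time. It returns a set $F$ of vertices with $\bar x_v>0$ such that*
$$\sum_{v\in F}w_v\le 2\sum_{v\in V}w_v\bar x_v .$$
*Moreover, for each $i$, a single inner face $f_i$ of $H_i'$ contains all faces of $T_i$ and is incident with all vertices of $F$ on $C_i$.*

**Proof.** By the minimality of $C_i$ and Lemma 1.1, $\bar x$ is feasible for the initial program $(REG)$. By Lemma 1.2, the program stays feasible when $v$ is added to $F$, and its optimum falls by at least $w_vx_v\ge w_v/2$. This proves the bound on the weight.

At the end, $x=0$ is feasible. If a region then has $q$ terminals, inequality (1) for the family of singletons gives $-2q\ge-2$, so $q=1$. By the definition of removal, this single terminal is the required face $f_i$.

For the running time, each step of the first phase uses up a face. To carry out line 3, start with the candidate $C_0$. Any other cycle on or inside the candidate misses one of its edges. For each such edge $e$ and each enclosed unused face $t$, find a shortest cycle on or inside the candidate that avoids $e$ and encloses $t$, if one exists. This is a minimum cut computation in the dual. If some cycle found has length below two, make it the new candidate, which encloses fewer faces. Otherwise the candidate is minimal.

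The second phase has at most $|V|$ iterations. By Lemma 1.3(b) and the ellipsoid method [11], each finds an optimal extreme point in polynomial time. □

## 4. Feedback problems

Let $\mathcal C$ satisfy the three-path condition. Following [15], call a cycle *balanced* if it is not in $\mathcal C$, and call a subgraph balanced if all its cycles are. If two cycles of a theta are balanced, then so is the third. We need two standard consequences, whose proofs we include.

**Lemma 4.1.**

(a) *Let $H$ be a balanced subgraph, and let $P$ be a path that shares only its two ends with $H$. If one cycle of $H+P$ through $P$ is balanced, then $H+P$ is balanced.*

(b) *Let $\Gamma$ be a cycle of a plane subgraph. If every face on one side of $\Gamma$ is bounded by a single balanced cycle, then $\Gamma$ is balanced.*

**Proof.** (a) Let $A$ and $B$ be paths in $H$ between the ends of $P$, with $P+A$ balanced. If $A\neq B$, let $s$ be the vertex at which $B$ first leaves $A$, and let $t$ be the next vertex of $B$ on $A$. Let $A'$ be obtained from $A$ by replacing its $s$–$t$ segment with that of $B$. The two segments form a balanced cycle, so $P+A'$ is balanced by the three-path condition. The path $A'$ shares a longer initial segment with $B$ than $A$ does. Repeating the step shows that $P+B$ is balanced.

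(b) Use induction on the number of faces on the given side. Take one that is incident with an edge of $\Gamma$. If its boundary is $\Gamma$, we are done. Otherwise its boundary contains a path through that side joining two distinct vertices of $\Gamma$. This path forms a theta with $\Gamma$, and the other two cycles of the theta are balanced by induction. □

**Theorem 4.2.** *Let $G$ be an undirected planar graph with nonnegative vertex weights, let $\mathcal C$ satisfy the three-path condition, and let $\bar x$ be a rational feasible solution of $(CYC)$. Then the algorithm of Fig. 1 returns a set that meets every cycle of $\mathcal C$ and has weight at most $2\sum_v w_v\bar x_v$.*

**Proof.** The bound on the weight is in Theorem 3.2. Regard $C_0$ as balanced. Every $C_i$ is balanced because $\bar x(C_i)<1$, so every used face is bounded by a balanced cycle.

We show that if $G_i-F$ contains a cycle of $\mathcal C$, then so does $G_{i+1}-F$. Since $G_{m+1}=C_0$, this proves the theorem. Choose a cycle $\Gamma\in\mathcal C$ in $G_i-F$ with as few edges strictly inside $C_i$ as possible, and suppose that it has at least one.

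First suppose that $\Gamma$ has at most one vertex on $C_i$. Then $\Gamma$ is a cycle of $H_i'$, and $f_i$ lies on one side of it. Each face of $H_i$ on the other side is a used face or the outer face. All of these are bounded by balanced cycles, so $\Gamma$ is balanced by Lemma 4.1(b), a contradiction.

Otherwise $\Gamma$ contains a path $P$ through the interior of $C_i$ with two distinct ends on $C_i$. Write $\Gamma=P+B$. The path $P$ belongs to $H_i'$ and divides the disc into two parts, one of which contains $f_i$. The other part is bounded by $P$ and an arc $A$ of $C_i$. It contains only used faces of $H_i$, so $P+A$ is balanced by Lemma 4.1(b).

The ends of $A$ are on $\Gamma$, and its inner vertices are not incident with $f_i$. By Theorem 3.2, $A$ avoids $F$. Thus $A\cup B$ is a subgraph of $G_i-F$ with fewer edges strictly inside $C_i$ than $\Gamma$. By the choice of $\Gamma$, it is balanced. Lemma 4.1(a) now shows that $\Gamma$ is balanced, again a contradiction. □

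**Corollary 4.3.** *In undirected planar graphs, $(CYC)$ has integrality gap at most two for every family with the three-path condition. If membership in the family can be tested in polynomial time, the feedback problem has a 2-approximation algorithm. For weighted subset feedback vertex set the gap is exactly two.*

**Proof.** For the algorithm it suffices to separate over $(CYC)$, that is, to find a shortest cycle of $\mathcal C$. We use Thomassen's method [14]: take a shortest path tree from each vertex and test all its fundamental cycles.

To see that this works, let the root lie on a shortest cycle $\Gamma\in\mathcal C$. By repeated use of Lemma 4.1(a), some non-tree edge of $\Gamma$ has its fundamental cycle in $\mathcal C$. That cycle is no longer than $\Gamma$.

For the lower bound, let $\mathcal C$ be the family of all cycles of $K_{2,n}$. Give weight $n$ to each vertex in the class of size two, and weight one to the others. The optimum is $n-1$. Putting $x_v=1/2$ on the vertices of weight one gives a feasible solution of value $n/2$. □

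By linear programming duality, the corollary is also an approximate min–max theorem. The least weight of a set meeting $\mathcal C$ is at most twice the value of a maximum fractional packing of $\mathcal C$ under the vertex capacities $w$.

## 5. Network design problems

Let $N=(U,E_N)$ be an undirected planar graph with nonnegative vertex weights, and let $R\subseteq U$ be a set of required vertices. A function $h:2^R\to\{0,1\}$ is *proper* [9] if $h(\emptyset)=0$, $h(A)=h(R\setminus A)$ for all $A$, and $h(A\cup B)\le\max\{h(A),h(B)\}$ for disjoint $A$ and $B$.

The problem is to find a lightest set $X\supseteq R$ such that $h(K\cap R)=0$ for the vertex set $K$ of every component of $N[X]$. Steiner forest is the case in which $h(A)=1$ exactly when $A$ separates one of the given pairs. Steiner tree is the case in which all pairs of $R$ are given.

Let $\mathrm{nb}(S)$ be the set of vertices outside $S$ that have a neighbour in $S$. The cut relaxation is

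$$
\begin{aligned}
(CUT)\quad \text{Min. }&\sum_{v\in U}w_vx_v\\
\text{s.t. }&\sum_{v\in \mathrm{nb}(S)}x_v\ge1,\qquad S\subseteq U:\ h(S\cap R)=1,\\
&x_v=1\ \ (v\in R),\qquad x\ge0 .
\end{aligned}
$$

Planar network design and feedback problems are related by duality, as observed in [3, 13]. We use the following form of this relation.

**Theorem 5.1.** *For every planar graph and every 0–1 proper function $h$, the integrality gap of $(CUT)$ is at most two. If $h$ can be evaluated in polynomial time, the problem has a 2-approximation algorithm. For Steiner tree and Steiner forest the gap is exactly two.*

**Proof.** We may assume that $N$ is simple and connected and has an edge. Indeed, components can be joined by paths through new vertices whose variables are fixed at zero. Theorem 3.2 guarantees that such vertices are never chosen.

Form the radial graph of $N$: put a new vertex in each face, and join it to each corner of that face. The faces of the radial graph correspond to the edges of $N$. Two such faces lie on the two sides of a radial edge when the corresponding edges of $N$ form that corner.

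Let $G$ be the radial graph with $R$ deleted. Let $\mathcal C$ consist of the cycles of $G$ for which the set of required vertices inside has $h$-value one. A theta of $G$ partitions $R$ into three sets. If two have $h$-value zero, then so does the third, since $h$ is proper. Hence $\mathcal C$ satisfies the three-path condition.

Let $\bar x$ be a rational feasible solution of $(CUT)$, extended by zero on the face vertices. No edge of $N$ crosses a cycle $\Gamma$ of $G$. So if $S$ is the set of vertices of $N$ strictly inside $\Gamma$, then $\mathrm{nb}(S)$ lies on $\Gamma$. It follows that $\bar x$ is feasible for $(CYC)$. Theorems 3.2 and 4.2 give a set $F\subseteq U\setminus R$ that meets every cycle of $\mathcal C$ and has weight at most $2\sum_{v\in U\setminus R}w_v\bar x_v$.

We claim that $R\cup F$ is feasible. Suppose that a component $K$ of $N[R\cup F]$ has $h(K\cap R)=1$. Let $S$ be the set of radial faces that correspond to edges with an end in $K$. This set is connected in the dual of the radial graph. Let $D_1,\dots,D_k$ be the dual components of its complement. Each $\partial D_j$ is a minimal dual cut, and hence a cycle of the radial graph.

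A vertex of $N$ on such a cycle is incident both with an edge that has an end in $K$ and with an edge that has none. So it lies in $\mathrm{nb}(K)$, which is disjoint from $R\cup F$. Thus every $\partial D_j$ is a cycle of $G-F$.

A required vertex outside $K$ has no neighbour in $K$, so all radial faces around it belong to one set $D_j$. The sets $D_j$ therefore partition $R\setminus K$. Since $h(R\setminus K)=1$, one of the parts has $h$-value one. The corresponding cycle is in $\mathcal C$ and avoids $F$, a contradiction. This proves the bound on the gap.

For the algorithm, solve $(CYC)$ for $G$ as in Corollary 4.3, with the variables of all added vertices fixed at zero, and round the solution. By the argument above, its optimum plus the weight of $R$ is at most the optimum of $(CUT)$.

For the lower bound, take Steiner tree on a cycle in which $n$ required vertices of weight zero alternate with $n$ vertices of weight one. The optimum is $n-1$, while $x_v=1/2$ on the vertices of weight one gives a feasible solution of value $n/2$. □
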